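\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NRM}[1]{\|#1\|}

\title{A Short Proof of the Convergence Rate\\ of Gossip on Loss Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized smooth and strongly convex optimization in a network whose nodes are unavailable while they communicate. Even, Hendrikx and Massouli\'e bounded the convergence rate of dual coordinate descent in this \emph{loss network} by the spectral gap of a Laplacian weighted by local delays. Their proof treats deterministic schedules, transfers the result to random schedules, and then controls all waiting times with high probability. We give a direct proof in expectation that needs none of these stages. Convexity shows that the mean squared drift of the edge gradients grows at most linearly in time, and one weighted triangle inequality turns this into a contraction. We recover the theorem, with three misprints corrected, from a stronger bound in which the ratio of neighboring delays and the logarithm of the network size no longer appear.
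\end{abstract}

\section{Introduction}

Each node $i$ of a connected graph holds a smooth and strongly convex function $f_i$, and the nodes must solve
\begin{equation}\label{eq:pbm}
 \min_{x\in\R^d}\ \sum_{i=1}^n f_i(x)
\end{equation}
through pairwise exchanges. An exchange along an edge $e$ takes time $\tau_e$. A synchronous method pays the largest delay at every round, whereas in an asynchronous method a slow edge should only slow down its own neighborhood.

Even, Hendrikx and Massouli\'e \cite{EHM} made this precise in their \emph{Refined Loss Network Model} (\emph{RLNM}), where Poisson clocks propose exchanges and a proposal is lost if it involves a busy node. Their main result on this model, \cite[Theorem 3]{EHM}, is the subject of this paper. The difficulty is that the available edges and the current iterate depend on the same past, so the expected step is not a gradient step.

\subsection{Main Contributions}

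\subsubsection{A direct proof}
The proof in \cite[Section 4.3 and Appendix C]{EHM} has three stages. The first assumes deterministic bounds on waiting times and activation counts, and charges each gradient to the updates of neighboring edges. The second allows these bounds to fail, and handles the dependence between overlapping time windows. The third verifies the bounds by a queueing estimate, Poisson large deviations and a union bound over times and pairs of edges.

Our proof keeps only the elementary fact that an edge is free with constant probability after a local delay (Lemma \ref{lem:free}). The charging argument is replaced by a two-line convexity inequality (Lemma \ref{lem:convex}(c)), which holds whatever the number and order of the updates. As a result, no waiting time or activation count has to be controlled, and there are no bad events to exclude.

\subsubsection{A stronger bound}
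The argument gives the rate of gossip without any blocking, divided by a factor of order $d_{\max}^2\log^2(7p_{\max}/p_{\min})$, where $d_{\max}$ is the maximal degree and the $p_e$ are the clock rates (Theorem \ref{thm:sharp}).

\subsection{Related Work}

\subsubsection{Gossip with delays}
Randomized gossip was analyzed by Boyd et al.\ \cite{Boyd}, and loss networks are surveyed by Kelly \cite{Kelly}. The only later analysis of gossip on loss networks that we know of is that of Even, Koloskova and Massouli\'e \cite[Appendix C]{EKM}, which follows the same three stages. Rates with local delays are also proved in \cite{EHM2}, for a different algorithm that uses outdated gradients and delay-dependent step sizes.

The other headline result of \cite{EHM}, acceleration with instantaneous exchanges, already has a short proof in the continuized framework \cite{Cont}. We record it in Appendix \ref{app:cacdm} and claim no novelty there.

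\subsubsection{Energy methods}
The closest antecedent of our argument is due to Mourrat and Otto \cite[Proposition 4.6]{MO}. For the heat equation with time-dependent conductances, they bound a weighted Dirichlet energy by future dissipation, writing the present gradient as a future gradient plus a drift. We use the same decomposition. They use one averaging kernel for all edges, and a drift bound that is quadratic in the lag. To keep delays local, we use one kernel per edge and a bound that is linear in the lag. The latter is a discrete relative of the time-translation estimate of Alt and Luckhaus \cite{AL}.

Lemma \ref{lem:convex}(a,b) is standard for coordinate descent \cite{Nes12}. The comparison with an infinite-server queue in Lemma \ref{lem:free} comes from \cite{EHM}. Concatenating windows of varying lengths is a device familiar from proofs of the ergodic theorem \cite{KW}.

\medskip
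Section \ref{sec:pbm} sets up the problem and proves the convexity inequalities. Section \ref{sec:LN} describes the model, states the results and proves them.

\section{Problem Formulation and Notations}\label{sec:pbm}

\subsection{Basic assumptions}

The graph $G=([n],E)$ is connected and has at least two edges. Node $i$ has degree $d_i$. We write $e'\sim e$ if the edges $e,e'$ share a node, so that $e\sim e$. Each $f_i:\R^d\to\R$ is $L_i$-smooth and $\sigma_i$-strongly convex, and $L_{\max}=\max_iL_i$, $\sigma_{\min}=\min_i\sigma_i>0$. Edges carry rates $p_e>0$, of sum $I$.

\begin{defn}[Spectral gap]
For positive edge weights $\nu$, let $\gamma(\nu)$ be the smallest positive eigenvalue of the weighted Laplacian. Equivalently, it is the largest constant such that
\[
 \sum_{(ij)\in E}\nu_{ij}\NRM{x_i-x_j}^2\ge\gamma(\nu)\NRM{x-\bar x}^2
 \qquad\text{for all }x\in\R^{n\times d},
\]
where every row of $\bar x$ is the mean of the $x_i$. We write $\gamma_p=\gamma(p)$.
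\end{defn}

\noindent In particular, $\gamma$ is homogeneous and nondecreasing in the weights.

\subsection{Dual Formulation}

For $v\in\R^{n\times d}$, let $F^*(v)=\sum_if_i^*(v_i)$, where $f_i^*$ is the Fenchel conjugate of $f_i$. The dual of \eqref{eq:pbm} is the minimization of $F^*$ on $\cH=\{v:\sum_iv_i=0\}$. Let $v^\star$ be the minimizer and $\cE(v)=F^*(v)-F^*(v^\star)$.

The function $f_i^*$ is $L_i^{-1}$-strongly convex and $\sigma_i^{-1}$-smooth. With $x=\nabla F^*(v)$ and $x'=\nabla F^*(v')$, the textbook inequalities for such functions \cite[Section 2.1]{Nes04} read
\begin{equation}\label{eq:breg}
 \max\Big\{\frac{\NRM{v'-v}^2}{2L_{\max}},\ \sum_i\frac{\sigma_i}{2}\NRM{x_i'-x_i}^2\Big\}
 \le F^*(v')-F^*(v)-\langle x,v'-v\rangle
 \le\sum_i\frac{\NRM{v_i'-v_i}^2}{2\sigma_i}.
\end{equation}
Orient the edges arbitrarily. For $e=(ij)$, define a step size and an \emph{edge gradient} by
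\[
 w_e=(\sigma_i^{-1}+\sigma_j^{-1})^{-1},\qquad g_e(v)=\sqrt{w_e}\,(x_i-x_j).
\]
The algorithm \emph{CDM} of \cite{EHM} starts from $v=0$. When $e=(ij)$ is activated, it performs
\begin{equation}\label{eq:step}
 v_i\leftarrow v_i-w_e(x_i-x_j),\qquad v_j\leftarrow v_j+w_e(x_i-x_j),
\end{equation}
which keeps $v$ in $\cH$.

\begin{lem}\label{lem:convex}
Let $v,v'\in\cH$ and $x=\nabla F^*(v)$.
\begin{enumerate}
 \item[(a)] The step \eqref{eq:step} on edge $e$ lowers $\cE(v)$ by at least $\frac12\NRM{g_e(v)}^2$.
 \item[(b)] $\sum_ep_e\NRM{g_e(v)}^2\ge\frac{\sigma_{\min}}{L_{\max}}\gamma_p\,\cE(v)$.
 \item[(c)] If $\cE(v')\le\cE(v)$, then $\sum_e\NRM{g_e(v')-g_e(v)}^2\le2d_{\max}\langle x,v-v'\rangle$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By the upper bound in \eqref{eq:breg}, $\cE$ changes by at most $-\NRM{g_e(v)}^2+\frac12\NRM{g_e(v)}^2$.

(b) Since $\bar x$ is orthogonal to $\cH$, the first lower bound in \eqref{eq:breg} gives
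\[
 \cE(v)\le\langle x-\bar x,v-v^\star\rangle-\frac{\NRM{v-v^\star}^2}{2L_{\max}}
 \le\frac{L_{\max}}2\NRM{x-\bar x}^2.
\]
Conclude with the definition of $\gamma_p$ and $w_e\ge\sigma_{\min}/2$.

(c) By Cauchy--Schwarz, $w_{ij}\NRM{a-b}^2\le\sigma_i\NRM a^2+\sigma_j\NRM b^2$. With the second lower bound in \eqref{eq:breg},
\[
 \sum_e\NRM{g_e(v')-g_e(v)}^2\le d_{\max}\sum_i\sigma_i\NRM{x_i'-x_i}^2
 \le2d_{\max}\big(\cE(v')-\cE(v)+\langle x,v-v'\rangle\big).\qedhere
\]
\end{proof}

\noindent By (a), the error never increases. The iterates are therefore bounded, and all expectations below are finite.

\section{Gossip on Loss Networks}\label{sec:LN}

\subsection{The Communication Scheme}

The model \emph{RLNM}$(\eps)$ has delays $\tau_e>0$ and a small parameter $\eps\ge0$, the relative cost of checking whether a neighbor is busy. For $e=(ij)$, the rate and the effective delay are
\begin{equation}\label{eq:rates}
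 p_e=\min\Big(\frac1{\max_{e'\sim e}\tau_{e'}},\ \frac1{2(\max(d_i,d_j)-1)\tau_e}\Big),
 \qquad\tilde\tau_e=\frac{1+\eps}{p_e}.
\end{equation}
Node $i$ has a Poisson clock of rate $\frac12\sum_jp_{ij}$. Each \emph{ring} of this clock designates a neighbor $j$ with probability proportional to $p_{ij}$. If $i$ is busy, nothing happens. Otherwise $i$ spends a time $\eps\tau_{ij}$ checking $j$. If $j$ is free, the edge is \emph{activated}: both nodes are held until the end of an exchange of duration $\tau_{ij}$, and perform \eqref{eq:step}. As in the analysis of \cite{EHM}, the status of the nodes is read at the instant of the ring. We also record the update at that instant, since no other exchange can touch $v_i$ or $v_j$ before it ends.

Let $s_0=0$, let $s_1<s_2<\cdots$ be the times of all rings, and let $e_1,e_2,\dots$ be their edges. Write $\F_h$ for the history up to ring $h$ and $v^h$ for the iterate after it. Let $\chi_{h,e}$ be the indicator that both endpoints of $e$ are free just before $s_h$. We only use three properties.
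\begin{enumerate}
 \item[(P1)] The gap $s_h-s_{h-1}$, the edge $e_h$ and $\F_{h-1}$ are independent. The gap is exponential of rate $I$, and $\P(e_h=e)=q_e:=p_e/I$.
 \item[(P2)] The $\chi_{h,e}$ are determined by $\F_{h-1}$ and $s_h$. Ring $h$ is an activation if and only if $\chi_{h,e_h}=1$.
 \item[(P3)] A node is busy only if some incident edge $e$ rang during the last $(1+\eps)\tau_e$ units of time.
\end{enumerate}

\subsection{Convergence Results}

Let $c_0=-\log(1-(1-\mathrm e^{-1})\mathrm e^{-1})\approx0.2647$, and define
\[
 \alpha=\frac{32\mathrm e^2}{c_0^2}\approx3375,\qquad
 T=\Big\lceil\frac{2\log(6|E|)}{c_0}\,I\tilde\tau_{\max}\Big\rceil,\qquad
 \Lambda=\log|E|+\log(I\tilde\tau_{\max}).
\]
Let $\cE_k$ be the value of $\cE$ after $k$ activations, and let $\cL_k=\frac1T\sum_{l=k}^{k+T-1}\cE_l$.

\begin{thm}[Theorem 3 of \cite{EHM}]\label{thm:main}
Run CDM in RLNM$(\eps)$ with the rates \eqref{eq:rates} and $\eps\le1/2$. Let $\Gamma=\gamma(\nu)$, where
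\[
 \nu_e=\frac{\tilde\tau_e^{-1}\min_{e'\sim e}(\tilde\tau_e/\tilde\tau_{e'})}{\alpha\,I\,d_{\max}^2\,\Lambda^2}.
\]
Then, for all $k\in\N$,
\begin{equation}\label{eq:main}
 \E[\cL_k]\le R^{\lfloor k/(2T)\rfloor}\,\E[\cL_0],\qquad\text{where }
 R=\frac14\Big(1-\frac{\sigma_{\min}}{L_{\max}}\Gamma\Big)^{T/3}+\frac34.
\end{equation}
For $\eps>1/2$, the same holds with $24(1+\eps)\exp(3+3\eps)$ in place of $\alpha$.
\end{thm}

\begin{remark}[Misprints]\label{rem:misprints}
As printed, the statement in \cite{EHM} has $-c_0$ in the definition of $T$ (which makes $T$ negative), $\alpha$ in the numerator of $\nu_e$, and a ceiling in \eqref{eq:main}. The proof given there produces a constant in the denominator and a floor, as above. Appendix \ref{app:misprints} shows that the statement is false without these corrections.
\end{remark}

We deduce Theorem \ref{thm:main} from a bound on the error itself. Let $m_e=I\tilde\tau_e=(1+\eps)/q_e\ge1$ be the mean number of rings in a time $\tilde\tau_e$, and set
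\[
 H=\lceil5m_{\max}\rceil,\qquad
 \beta=\exp\big(-\tfrac32(1+\eps)\big),\qquad
 \ell=\log\frac{7p_{\max}}{p_{\min}},\qquad
 K=\frac{(1+\eps)\,d_{\max}\,\ell}{\beta}.
\]

\begin{thm}[Rate per ring]\label{thm:sharp}
For every $\eps\ge0$, every almost surely finite stopping time $J$ of $(\F_h)$ and every $k\in\N$,
\[
 \E[\cE(v^{J+k})]\le\exp(-\rho(k-H))\,\E[\cE(v^J)],\qquad\text{where }
 \rho=\frac{\sigma_{\min}}{L_{\max}}\cdot\frac{\gamma_p}{100\,I\,K^2}.
\]
\end{thm}

\noindent\textbf{Comments on the rate:}
\begin{enumerate}
 \item The rate $\rho$ has no factor $\min_{e'\sim e}\tilde\tau_e/\tilde\tau_{e'}$. Its logarithm is bounded whenever the $p_e$ are comparable, however large the graph is.
 \item By \eqref{eq:compare} below, $\limsup_k\frac1k\log\E[\cE_k]\le-\rho\le-\frac{\sigma_{\min}}{L_{\max}}\frac\Gamma{17}$. This gives \cite[Corollary 1]{EHM} without its additional assumption on the delays.
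 \item The proof in \cite{EHM} handles $\eps>0$ by substituting $(1+\eps)\tau_e$ for $\tau_e$, in the rates as well. With that tuning, (P1)--(P3) are those of the case $\eps=0$ for the enlarged delays, so our proof gives the constant $\alpha$ for every $\eps$.
\end{enumerate}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:sharp}}

In Steps 1 and 2, we fix a finite stopping time $J$ and renumber the rings so that ring $J$ has index $0$. Properties (P1)--(P3) persist, by the strong Markov property. Some nodes may be busy at time $s_0$. We observe each edge on its own time scale, through the weights
\[
 \omega_{h,e}=\frac{m_e}{m_e+h-1}-\frac{m_e}{m_e+h}=\frac{m_e}{(m_e+h-1)(m_e+h)},\qquad1\le h\le H.
\]

\subsubsection{Step 1: Every Edge Is Often Free}

\begin{lem}\label{lem:free}
For every edge $e$, we have $\sum_{h=1}^H\omega_{h,e}\,\E[\chi_{h,e}\mid\F_0]\ge\beta/3$.
\end{lem}

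\begin{proof}
Fix $h$ and look backwards from $s_h$. By (P1), the ages $s_h-s_{h-1}<\dots<s_h-s_0$ can be realized as the first $h$ points of a marked Poisson process $\Pi$ on $\R^+\times E$, independent of $\F_0$, in which mark $e'$ has rate $p_{e'}$ and the first $h-1$ marks are $e_{h-1},\dots,e_1$. Consider
\[
 Z=\{(a,e'):e'\sim e,\ a\le(1+\eps)\tau_{e'}\},\qquad W=[0,\tilde\tau_e]\times E.
\]
By \eqref{eq:rates}, we have $Z\subset W$. Also $\sum_{e'\sim e}p_{e'}\tau_{e'}\le3/2$, since $e$ contributes at most $1/2$, and so do the other edges at each endpoint, taken together. Hence $\Pi$ avoids $Z$ with probability at least $\beta$. The number $N$ of its points in $W\setminus Z$ is independent of this event, and $\E[N]\le m_e$.

Suppose that $\Pi$ avoids $Z$ and that $N<h$. Then $s_h-s_0>\tilde\tau_e$, so by (P3) no ring of index at most $0$ blocks $e$ at time $s_h$. No later ring blocks it either, as $Z$ contains no point. Thus $\E[\chi_{h,e}\mid\F_0]\ge\beta\,\P(N<h)$, where the law of $N$ does not depend on $h$. By telescoping and Jensen's inequality,
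\[
 \sum_{h=1}^H\omega_{h,e}\,\P(N<h)\ge\E\Big[\frac{m_e}{m_e+N}\Big]-\frac{m_e}{m_e+H}\ge\frac12-\frac16.\qedhere
\]
\end{proof}

\subsubsection{Step 2: Contraction over One Window}

\begin{prop}\label{prop:window}
There is a deterministic $h\in\{1,\dots,H\}$ such that $\E[\cE(v^h)]\le(1-\rho h)\,\E[\cE(v^0)]$.
\end{prop}

\begin{proof}
Write $g_e^h=g_e(v^h)$, and define
\[
 Q=\sum_eq_e\,\E\NRM{g_e^0}^2,\qquad
 D_h=\sum_eq_e\,\E\big[\chi_{h,e}\NRM{g_e^{h-1}}^2\big],\qquad
 D=\max_{1\le h\le H}\frac{D_1+\dots+D_h}h.
\]
By (P1) and (P2), $Q=\E\NRM{g_{e_h}^0}^2$ and $D_h=\E[\chi_{h,e_h}\NRM{g_{e_h}^{h-1}}^2]$ for every $h\ge1$. It suffices to prove
\begin{equation}\label{eq:goal}
 D\ge Q/(7K)^2.
\end{equation}
Indeed, for an index $h$ attaining $D$, Lemma \ref{lem:convex}(a,b) then gives
\[
 \E[\cE(v^0)-\cE(v^h)]\ge\frac{hD}2\ge\frac{hQ}{98K^2}\ge\rho h\,\E[\cE(v^0)].
\]

We first bound the drift of the gradients. Apply Lemma \ref{lem:convex}(c) to $v^0$ and $v^h$, expand $v^0-v^h$ as a sum of steps, and use Cauchy--Schwarz. For $0\le h\le H$, this gives
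\begin{equation}\label{eq:drift}
\begin{split}
 \sum_e\E\NRM{g_e^h-g_e^0}^2
 &\le2d_{\max}\sum_{r=1}^h\E\big[\chi_{r,e_r}\langle g_{e_r}^0,g_{e_r}^{r-1}\rangle\big]\\
 &\le2d_{\max}\sum_{r=1}^h\sqrt{QD_r}\ \le\ 2d_{\max}\,h\sqrt{QD}.
\end{split}
\end{equation}
Next, let $u_h=1/(m_{\min}+h)$. Since $q_em_e=1+\eps$, the definitions give
\[
 \omega_{h,e}\le u_h,\qquad(h-1)\,q_e\,\omega_{h,e}\le(1+\eps)u_h,\qquad
 \sum_{h=1}^Hu_h\le\log\Big(1+\frac H{m_{\min}}\Big)\le\ell.
\]
On arrays of random vectors, define a seminorm by
$\NRM{Y_{h,e}}_\omega^2=\sum_{h=1}^H\sum_eq_e\,\omega_{h,e}\,\E[\chi_{h,e}\NRM{Y_{h,e}}^2]$. Then
\[
 \NRM{g_e^0}_\omega^2\ge\frac{\beta Q}3,\qquad
 \NRM{g_e^{h-1}}_\omega^2\le\sum_{h=1}^Hu_hD_h\le\ell D,\qquad
 \NRM{g_e^{h-1}-g_e^0}_\omega^2\le2\beta K\sqrt{QD}.
\]
The first bound follows from Lemma \ref{lem:free}, as $g^0$ is $\F_0$-measurable. The second is summation by parts: $u_h$ is positive and decreasing, and the partial sums of $D_h-D$ are nonpositive. The third follows from $\chi_{h,e}\le1$, from \eqref{eq:drift} at lag $h-1$, and from $\beta K=(1+\eps)d_{\max}\ell$. The triangle inequality now reads
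\[
 \sqrt{\beta Q/3}\le\sqrt{\ell D}+\big(2\beta K\sqrt{QD}\big)^{1/2}.
\]
We have $\beta\le1/4$, $d_{\max}\ge2$ and $\ell\ge1$, so $\sqrt\ell/K\le\sqrt\beta/4$. If \eqref{eq:goal} failed, dividing by $\sqrt{\beta Q}$ would give $\sqrt{1/3}\le1/28+\sqrt{2/7}$. This is false, as the left side exceeds $0.577$ and the right side is below $0.571$.
\end{proof}

\subsubsection{Step 3: Concatenating Windows}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Apply Proposition \ref{prop:window} at $J$ to get $h_1$, then at the stopping time $J+h_1$ to get $h_2$, and so on. The largest partial sum $h_1+\dots+h_r$ (possibly empty) that does not exceed $k$ is greater than $k-H$. Conclude with $1-\rho h\le\exp(-\rho h)$ and the monotonicity of the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first compare the constants. Let $y=\frac{\sigma_{\min}}{L_{\max}}\Gamma$. The minimum in $\nu_e$ is at most $1$. We have $\ell\le2\Lambda$, because $\exp(\Lambda)\ge2(1+p_{\max}/p_{\min})$. In both cases of the theorem, $\alpha\ge24(1+\eps)/\beta^2$, the right side being below $3241$ for $\eps\le1/2$. Therefore
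\begin{equation}\label{eq:compare}
 y\le\frac{\sigma_{\min}}{L_{\max}}\cdot\frac{\gamma_p}{\alpha(1+\eps)Id_{\max}^2\Lambda^2}
 =\frac{100(1+\eps)\ell^2}{\alpha\beta^2\Lambda^2}\,\rho\le17\rho.
\end{equation}
As $K\ge8$ and $\gamma_p\le2I$ (the trace of the Laplacian), we get $y\le1/18$, and hence $1-y\ge\exp(-y/(1-y))\ge\exp(-18\rho)$. By the inequality of arithmetic and geometric means,
\[
 R\ge(1-y)^{T/12}\ge\exp(-3\rho T/2).
\]

For $k<2T$, \eqref{eq:main} follows from monotonicity. Let $k\ge2T$. Since $H\le6m_{\max}\le T/2$, we have $k-H\ge3k/4$. Let $J_l$ be the index of the ring that produces the $l$-th activation, with $J_0=0$. This stopping time is almost surely finite, because every ring that follows a gap longer than $(1+\eps)\tau_{\max}$ is an activation. Since $J_{l+k}\ge J_l+k$, Theorem \ref{thm:sharp} gives
\[
 \E[\cE_{l+k}]\le\exp(-3\rho k/4)\,\E[\cE_l]\le R^{\lfloor k/(2T)\rfloor}\,\E[\cE_l].
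\]
Averaging over $0\le l<T$ proves \eqref{eq:main}. (If lost rings are also counted as iterations, take $J_l=l$.)
\end{proof}

\section{Conclusion}

The convergence rate of CDM on a loss network follows from two facts: each edge is free a constant fraction of the time on its own time scale, and the mean squared drift of the gradients is at most linear in the lag. The degree enters the rate only through Lemma \ref{lem:convex}(c), and the logarithm only through a harmonic sum over time scales. We do not know the optimal dependence on either quantity.

\appendix

\section{The Corrections in Remark \ref{rem:misprints} Are Necessary}\label{app:misprints}

Take equal delays, $\eps\le1/2$ and $f_i(x)=\frac12\NRM{x-c_i}^2$, with the $c_i$ not all equal. Use the constants $L_i=1$ and $\sigma_i=\eta\in(0,1)$. Then $\cE=\frac12\NRM{x-\bar c}^2$, and activating $(ij)$ lowers $\cE$ by exactly $\frac14(2\eta-\eta^2)\NRM{x_i-x_j}^2$. In particular, $\cE_{k+1}\ge(1-\eta)^2\cE_k$. On a fixed graph, $R=1-\eta\Gamma T/12+O(\eta^2)$ as $\eta\to0$.

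\medskip\noindent\textbf{The position of $\alpha$:}
Letting $k\to\infty$ in \eqref{eq:main} gives $(1-\eta)^{4T}\le R$, and letting $\eta\to0$ then gives $\Gamma\le48$. With $\alpha$ in the numerator, the path on three nodes would have $\Gamma=\alpha/(8(1+\eps)\log^2(4+4\eps))>87$.

\medskip\noindent\textbf{The floor:}
On the $n$-cycle, let the $c_i$ be the consecutive vertices of a regular $n$-gon on the unit circle. Then $\cE_0=n/2$, and every edge satisfies $\NRM{c_i-c_j}^2=\gamma_1$, the spectral gap for unit weights. Hence $\E[\cL_1]/\E[\cL_0]=1-\eta\gamma_1/n+O(\eta^2)$. With a ceiling, the case $k=1$ of \eqref{eq:main} would force $\Gamma T/12\le\gamma_1/n$, that is, $T\le48\alpha(1+\eps)\Lambda^2$. Since $T\ge n$ and $\Lambda=O(\log n)$, this fails for large $n$, whatever the value of the constant $\alpha$.

\section{Acceleration with Instantaneous Exchanges}\label{app:cacdm}

For completeness we prove \cite[Theorem 2]{EHM}, by the Lyapunov argument of \cite{EHM,Cont} written in node variables. The rates $p_e>0$ are now arbitrary and every ring is an activation. As in the proof in \cite{EHM}, time is scaled so that $I=1$.

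For $e=(ij)$, let $b_e\in\R^n$ be the difference of the $i$-th and $j$-th basis vectors. Let $\Delta=\sum_ep_eb_eb_e^\top$, with pseudo-inverse $\Delta^+$, and let $\NRM z_*^2=\langle z,\Delta^+z\rangle$. Set
\[
 \mu=\frac{\gamma_p}{L_{\max}},\qquad S^2\ge\max_e\frac1{w_ep_e},\qquad\theta=\frac{\sqrt\mu}S.
\]
The algorithm \emph{CACDM} starts from $u=v=0$ and follows $\dot u=\theta(v-u)$, $\dot v=\theta(u-v)$ between rings. When $e=(ij)$ rings, with $x=\nabla F^*(u)$, the variable $u$ takes the step \eqref{eq:step}, and $v\leftarrow v-\frac\theta\mu b_e(x_i-x_j)^\top$. Up to a constant factor, the Lyapunov function used in the proof in \cite{EHM} is $\Phi=\cE(u)+\frac\mu2\NRM{v-v^\star}_*^2$.

\begin{prop}
For all $t\ge0$, we have $\E[\Phi_t]\le\exp(-\theta t)\,\Phi_0$.
\end{prop}

\begin{proof}
We bound the generator applied to $\Phi$. From $p_eb_eb_e^\top\preceq\Delta$ we get $p_e\,b_e^\top\Delta^+b_e\le1$. Using Lemma \ref{lem:convex}(a) and $\sum_ep_eb_e(x_i-x_j)^\top=\Delta x$, the jumps contribute at most
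\[
 -\theta\langle x,v-v^\star\rangle+\frac12\sum_{e=(ij)}(S^{-2}-p_ew_e)\NRM{x_i-x_j}^2
 \le-\theta\langle x,v-v^\star\rangle.
\]
By convexity of $\NRM\cdot_*^2$, the flow contributes at most
$\theta\langle x,v-u\rangle+\frac{\theta\mu}2(\NRM{u-v^\star}_*^2-\NRM{v-v^\star}_*^2)$.
Since $\mu\NRM z_*^2\le\NRM z^2/L_{\max}$, the total is at most
\[
 \theta\Big(\langle x,v^\star-u\rangle+\frac{\NRM{u-v^\star}^2}{2L_{\max}}\Big)-\frac{\theta\mu}2\NRM{v-v^\star}_*^2\le-\theta\Phi,
\]
by \eqref{eq:breg}. The flow and the jumps are Lipschitz and the jump rate is constant, so Dynkin's formula applies to $\exp(\theta t)\Phi_t$ and gives the result.
\end{proof}

The condition printed in \cite{EHM} allows $S^2$ to be half as large, which is not possible in general. For a single edge with $\sigma_i=L_i=1$ it would allow $\theta=\sqrt2$. However, nothing moves before the first ring, so $\E[\Phi_t]\ge\exp(-t)\Phi_0$.

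\end{document}
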